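# A free fourth moment theorem without chaos: high-energy eigenfunctions of positively curved free Gibbs states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Delta$ be the free Laplacian of a free Gibbs state with polynomial potential $V$, and let $F\in L^4$ be a normalized self-adjoint eigenfunction with eigenvalue $\lambda>0$. We show that $\tau(F^4)-2$, corrected by one explicit cross term, is a sum of squares. We then assume that the Jacobian of $\Delta DV$ is positive definite. This curvature condition implies uniform convexity, and it holds for weakly interacting lattice models uniformly in their size. Under it the cross term is $O(\tau(F^4)/\lambda)$. Away from the real axis, the Cauchy transform of $F$ then differs from the semicircular one by $O\big((|\tau(F^4)-2|+\lambda^{-1})^{1/2}\big)$, with constants independent of the number of variables. No chaos property, product formula or symmetry of $F$ is needed. We give a multidimensional version for comparable eigenvalues. We also show that Diez's conjectured fourth moment theorem for general quantum Markov operators is false.

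**2010 AMS Classification Numbers:** 46L54, 60H07, 60F05.

## 1. Introduction

Nualart and Peccati [20] discovered that normalized multiple Wiener integrals of a fixed order are asymptotically Gaussian as soon as their fourth moments tend to $3$. Ledoux [17], followed by Azmoodeh, Campese and Poly [1], recast this as a theorem on eigenfunctions of a Markov diffusion operator. Their eigenfunctions must be *chaotic*, meaning that the square has a suitably short spectral expansion. This is an algebraic condition, and there is no reason for it to survive a perturbation of the potential.

The free counterpart is due to Kemp, Nourdin, Peccati and Speicher [16]: in a fixed Wigner chaos, fourth moment $2$ characterizes semicircular limits. It was extended to vectors in [19] and made quantitative by Bourguin and Campese [2], Cébron [4] and Diez [9]. Sums of two chaoses are treated in [5, 15]. All these proofs use the product formula for multiple integrals.

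Diez [9] asked for a free version of Ledoux's theory. His Conjecture 1 predicts a fourth moment bound for chaotic, "fully symmetric" eigenfunctions of $\delta^*\bar\delta$, where $\delta$ is a real derivation into a multiple of the coarse correspondence. In the third of his open problems he isolates a cross term, absent from the classical argument, which his heuristic has to neglect.

The natural examples beyond the Wigner space are the Laplacians of free Gibbs states. Under uniform convexity they have compact resolvent (Diez [10]) and bounded eigenfunctions (Diez and Wirth [11]). No product formula is available there. To our knowledge, no fourth moment theorem was known for them.

We prove one. Let $\xi=DV(X)$ be the conjugate variables, with $V$ a polynomial. Suppose that $k_-^2\le\mathcal J(\Delta\xi)\le k_+^2$ with $k_->0$, and put $\varepsilon=k_+(k_+^2/k_-^2-1)$. Then *every* normalized self-adjoint eigenfunction with eigenvalue $\lambda>0$ satisfies
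$$\tau(F^4)\ge2-\frac{7\varepsilon}{\lambda},\qquad |G_F(\zeta)-G_S(\zeta)|\le\frac{C}{(\operatorname{Im}\zeta)^6}\Big(|\tau(F^4)-2|+\frac\varepsilon\lambda\Big)^{1/2}$$
for $0<\operatorname{Im}\zeta\le1$ (Theorem 4). Here $G$ is the Cauchy transform, $S$ is a standard semicircular variable and $C$ is universal. Thus high energy replaces the chaos assumption. Uniformity in the number $n$ of variables is essential, since for $n$ semicircular variables one already has $\tau(F^4)\ge2+1/n$ whenever $\lambda\ge2$.

The proof has three steps.

- In Section 3, coassociativity gives an exact sum of squares for the fourth cumulant minus three times the cross term. This holds for every polynomial potential.
- In Section 4, smallness of these squares makes $F$ the sum of an approximate isometry and its adjoint, which determines its law approximately.
- In Section 5, we find a Riccati identity on one-forms with curvature term $\mathcal J(\Delta\xi)$, and use it to bound the cross term.

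Section 6 combines these steps and treats vectors. Section 7 gives examples and the counterexample to the conjecture.

We build on Voiculescu's formula for $\partial^*$ [21] and Dabrowski's almost-commutation formula [8]. For linear functions, the operators of Section 3 are the partial traces of the gradient used in [8, 10]. They also appear in the interacting Cuntz algebra of Halpern and Schwartz [13]. The use of a Riccati equation is modelled on the theory of conjugate points in Riemannian geometry.

## 2. Definitions and notations

Let $(\mathcal M,\tau)$ be a tracial $W^*$-probability space generated by a self-adjoint tuple $X=(X_1,\dots,X_n)$. We write $\partial_i$ for the free difference quotients, $D_i$ for the cyclic derivatives and $\mathcal J$ for the Jacobian. Inner products are linear in the second variable.

**Definition 1.** $X$ is a *free Gibbs tuple* if there is a self-adjoint polynomial $V$ such that $\xi_i=D_iV(X)$ satisfies $\tau(\xi_ip)=\tau\otimes\tau(\partial_ip)$ for all polynomials $p$ and all $i$.

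We assume this throughout, except in Proposition 3. Then $X$ satisfies no algebraic relation [18], so we regard the polynomial algebra $\mathbb P$ as a subalgebra of $\mathcal M$.

Introduce noncommuting symbols $e_1,\dots,e_n$. Let $\mathbb P_k$ be the span of the *$k$-forms* $a_0e_{i_1}a_1\cdots e_{i_k}a_k$ with $a_r\in\mathbb P$. Forms are multiplied by concatenation, and
$$\langle a_0e_{i_1}\cdots e_{i_k}a_k,\;b_0e_{j_1}\cdots e_{j_k}b_k\rangle=\prod_r\delta_{i_rj_r}\prod_r\tau(a_r^*b_r).$$
We write $\|\cdot\|$ for this norm and $\mathcal H$ for the completion of $\mathbb P_1$. The involution $\dagger$ extends $*$, reverses products and fixes each $e_i$. It is antiunitary.

Let $\partial:\mathbb P\to\mathbb P_1$ be the derivation with $\partial X_i=e_i$. Voiculescu's formula reads
$$\partial^*(ae_ib)=a\xi_ib-(\mathrm{id}\otimes\tau)(\partial_ia)\,b-a\,(\tau\otimes\mathrm{id})(\partial_ib).\tag{1}$$
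So $\partial$ is closable. We keep the same notation for its closure and put $\Delta=\partial^*\partial$.

We use the following standard facts [6, 7]. The maps $e^{-t\Delta}$ are unital, completely positive and trace preserving. The space $\mathcal B=\mathcal M\cap\operatorname{dom}\partial$ is a $*$-algebra on which $\partial$ is a derivation. Each element of $\mathcal B$ is a graph-norm limit of polynomials bounded in operator norm. For $F=F^*\in\operatorname{dom}\partial$ and nonreal $\zeta$, the resolvent $y=(\zeta-F)^{-1}$ is in $\mathcal B$, and $\partial y=y\,\partial F\,y$.

On $\mathbb P_1$ put $\partial_L(ae_ib)=\partial a\,e_ib$ and $\partial_R(ae_ib)=ae_i\,\partial b$. *Coassociativity* says that $\partial_L\partial=\partial_R\partial$, and we call this map $\partial^2$. Define
$$\Delta_L=\partial_L^*\partial_L,\qquad\Delta_R=\partial_R^*\partial_R,\qquad T=\partial_R^*\partial_L,\qquad H(ae_ib)=a\,\partial\xi_i\,b,$$
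$$Z=\Delta_L-\Delta_R,\qquad R=2T+H.$$
These operators and their formal adjoints preserve $\mathbb P_1$. If $\partial a=\sum a'e_ka''$, then $T(ae_ib)=\sum a'e_k\,\partial^*(a''e_ib)$. If forms are viewed as rows over $\mathcal M\bar\otimes\mathcal M^{op}$, then $H$ is right multiplication by the Hessian $\mathcal J\xi$. In particular $H$ is bounded.

Apply $\partial$ to (1), and sort the terms according to whether the new symbol falls in $a$, in $b$ or in $\xi_i$. This gives
$$\partial\partial^*=T+T^*+H.\tag{2}$$
Coassociativity gives $T\partial=\Delta_R\partial$ and $T^*\partial=\Delta_L\partial$. We recover Dabrowski's formula and its integrated form:
$$\partial\Delta=(\Delta_L+\Delta_R+H)\partial=(Z+R)\partial,\qquad\|\Delta p\|_2^2=2\|\partial^2p\|^2+\langle\partial p,H\partial p\rangle.\tag{3}$$

We also need the $\mathcal M$-valued inner product $\langle ae_ib,ce_jd\rangle_{\mathcal M}=\delta_{ij}\tau(a^*c)\,b^*d$. Expanding the factors $ae_i$ in an orthonormal basis turns a one-form into a column with entries in $L^2(\mathcal M)$. Left multiplication by $y\in\mathcal M$ becomes a scalar matrix of norm $\|y\|_\infty$. Hence Hölder's inequality applies to the norms $\|w\|_p=\|\langle w,w\rangle_{\mathcal M}^{1/2}\|_p$.

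The Leibniz rule for $b^*d$ gives
$$\langle\chi,\partial\langle w,w'\rangle_{\mathcal M}\rangle=\langle w\chi,\partial_Rw'\rangle+\langle\partial_Rw,w'\chi^\dagger\rangle\qquad(\chi\in\mathbb P_1).\tag{4}$$
This also holds for finite columns with entries in $\mathcal B$. The carré du champ is $\Gamma(p,q)=\langle\partial p,\partial q\rangle_{\mathcal M}$, and $\Gamma(p)=\Gamma(p,p)$.

**Definition 2.** A *normalized eigenfunction* is a self-adjoint $F\in\operatorname{dom}\Delta$ with $\tau(F^2)=1$ and $\Delta F=\lambda F$, where $\lambda>0$. We denote by $\mathcal S$ the closure of the self-adjoint polynomials for the norm $\|p\|_4+\|\Delta p\|_4+\|\Delta^2p\|_4$.

Replacing $X$ by $\sqrt\lambda X$ divides $\Delta$ and $H$ by $\lambda$. We may therefore assume $\lambda=1$ when convenient.

Domain questions are handled by Nelson's method of analytic vectors. Let $|\cdot|$ be the $\ell^1$ norm on $\mathbb P$ or $\mathbb P_1$ in which a monomial of degree $m$ has weight $(2\max_i\|X_i\|_\infty)^m$.

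**Lemma 1.** *Let $L$ be $\Delta$ on $\mathbb P$, or $R$ on $\mathbb P_1$. Let $N$ be a norm on that space with $N(\phi)\le C(1+\deg\phi)^C|\phi|$ for some $C$. There is $t_0>0$ such that $\phi_t=\sum_j(-tL)^j\phi/j!$ converges in the $N$-completion for all $\phi$ and all $0\le t\le t_0$. If $N(\phi_t)\le e^{bt}N(\phi)$ for all such $\phi$ and $t$, then $L+a$ has $N$-dense range for each $a>b$.*

*Proof.* A monomial $m$ satisfies $|\tau(m)|\le2^{-\deg m}|m|$. So (1) shows that $\partial^*$ is bounded for $|\cdot|$. Therefore $|L\phi|\le C'(1+\deg\phi)|\phi|$, and $L$ raises degrees by a bounded amount. The ratio test gives $t_0$.

Integrating the partial sums against $e^{-at}$ shows that $\phi-e^{-at_0}\phi_{t_0}$ is in the closure of the range of $L+a$. Each $\phi$ is thus within $e^{-(a-b)t_0}N(\phi)$ of this closed subspace. Riesz's lemma concludes. ∎

**Lemma 2.** *Every normalized eigenfunction in $L^4$ belongs to $\mathcal S$.*

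*Proof.* For $L=\Delta$ we have $p_t=e^{-t\Delta}p$, and $e^{-t\Delta}$ contracts $L^4$. Apply Lemma 1 with $N(p)=\|(1+\Delta)^jp\|_4$ for $j=0,1$. It follows that $(1+\Delta)^2\mathbb P$ is dense in $L^4$. Choose self-adjoint $p_l$ with $(1+\Delta)^2p_l\to(1+\lambda)^2F$ in $L^4$, and apply the $L^4$ contraction $(1+\Delta)^{-1}$ twice. ∎

## 3. A sum of squares for the fourth free cumulant

For $w\in\mathbb P_1$ define an operator on $\mathbb P$ by $A_wy=\langle w,\partial y\rangle_{\mathcal M}$. Then $\langle z,A_wy\rangle=\langle wz,\partial y\rangle$, and (1) gives
$$A_w^*z=\partial^*(wz)=\partial^*(w)z-A_{w^\dagger}z.\tag{5}$$
For self-adjoint $p\in\mathbb P$ write $A_p=A_{\partial p}$. By (5), $A_p+A_p^*$ is left multiplication by $\Delta p$.

For self-adjoint $p,q$, let $\alpha(p,q)=(A_p\otimes1)\partial q$ be obtained by applying $A_p$ to the left leg of $\partial q$. Put $\beta(p,q)=\alpha(p,q)^\dagger$. Equivalently,
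$$\langle\chi,\alpha(p,q)\rangle=\langle\partial p\,\chi,\partial^2q\rangle,\qquad\langle\chi,\beta(p,q)\rangle=\langle\chi\,\partial p,\partial^2q\rangle.\tag{6}$$
We abbreviate $\alpha(p)=\alpha(p,p)$ and $\beta(p)=\beta(p,p)$. By (4), $\partial\Gamma(p)=\alpha(p)+\beta(p)$. Finally put
$$\omega(p)=\alpha(p)-\beta(p),\qquad c(p)=\Delta p\,\partial p-\partial p\,\Delta p,\qquad\eta(p)=\omega(p)-c(p).$$
These three forms change sign under $\dagger$. Lemma 4 below extends all these objects to $\mathcal S$.

**Theorem 1.** *Let $X$ be a free Gibbs tuple and $F\in L^4$ a normalized eigenfunction. Then the cross term $\theta(F)=\lambda^{-1}\langle F\,\partial F,\partial F\,F\rangle$ is well defined and real, and*
$$\tau(F^4)-2-3\theta(F)=2\big\|\lambda^{-1}\Gamma(F)-1\big\|_2^2+\lambda^{-3}\big(2\|\alpha(F)\|^2+\|\omega(F)\|^2\big).$$

We denote the square root of this quantity by $\mathfrak d(F)$. The proof needs two lemmas. The first replaces the product formula.

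**Lemma 3.** *For self-adjoint $p,q\in\mathbb P$,*
$$A_pA_q^*=\Gamma(p,\Delta q)+A_{\alpha(q,p)-\beta(p,q)},\qquad A_p^*A_p=A_{\eta(p)},\tag{7}$$
*where $\Gamma(p,\Delta q)$ acts by left multiplication. Moreover*
$$\|\Gamma(p,q)\|_2^2=\langle\eta(p),\partial q\,q\rangle,\qquad\|\alpha(p,q)\|^2=\langle\eta(p),\beta(q)\rangle,\tag{8}$$
$$\langle\eta(p),\omega(p)\rangle=-2\|\alpha(p)\|^2,\qquad\|c(p)\|^2=\|\eta(p)\|^2+\|\omega(p)\|^2+4\|\alpha(p)\|^2.\tag{9}$$

*Proof.* Apply (4) with $\chi=\partial p\,z$:
$$\langle z,A_pA_qy\rangle=\langle\partial q\,\partial p\,z,\partial^2y\rangle+\langle\partial^2q,\partial y\,z^*\partial p\rangle.$$
Since $\partial^2=\partial_L\partial$, the first term is
$$\langle\partial p\,z,(A_q\otimes1)\partial y\rangle=\langle(\Delta q\,\partial p-\alpha(q,p))z,\partial y\rangle.$$
By (6), the second is $\langle\beta(p,q)z,\partial y\rangle$. Hence
$$A_pA_q=A_{\Delta q\,\partial p-\alpha(q,p)+\beta(p,q)}.$$
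For self-adjoint $f$ we have $A_p(fy)=\Gamma(p,f)y+A_{f\partial p}y$ and $fA_py=A_{\partial p\,f}y$. Together with $A_q^*=\Delta q-A_q$, these give (7).

Now $\|\Gamma(p,q)\|_2^2=\langle q,A_{\eta(p)}q\rangle$, and
$$\|\alpha(p,q)\|^2=\langle\partial q,(A_{\eta(p)}\otimes1)\partial q\rangle=\langle\eta(p)\,\partial q,\partial^2q\rangle.$$
This proves (8).

Take $q=p$ and apply $\dagger$. We get $\|\alpha\|^2=\langle\eta,\beta\rangle=-\langle\eta,\alpha\rangle$, which gives the first identity in (9). The second follows from $c=\omega-\eta$. ∎

**Lemma 4.** *For self-adjoint $p\in\mathbb P$ we have $\|\partial p\|_4^2\le2\|p\|_4\|\Delta p\|_4$. The maps $\Gamma,\alpha,\beta,\omega,c,\eta,\partial^2$ and $(p,q)\mapsto\partial p\,q$ extend continuously to $\mathcal S$, with values in the respective Hilbert spaces. The identities (8) and (9) persist.*

*For $p,q\in\mathcal S$ and $y,z\in\mathcal B$, the elements $A_py=\langle\partial p,\partial y\rangle_{\mathcal M}$ and $A_p^*y=\Delta p\,y-A_py$ are in $L^2$. They satisfy $\langle A_p^*z,y\rangle=\langle z,A_py\rangle$ and*
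$$\langle A_p^*z,A_q^*y\rangle=\tau\big(z^*\Gamma(p,\Delta q)y\big)+\big\langle(\alpha(q,p)-\beta(p,q))z,\partial y\big\rangle.\tag{10}$$

*Proof.* Hölder's inequality gives $\|c(p)\|\le2\|\Delta p\|_4\|\partial p\|_4$. By (8) and (9),
$$\|\partial p\|_4^4=\|\Gamma(p)\|_2^2\le\|c(p)\|\,\|\partial p\|_4\|p\|_4,\qquad\|\alpha(p,q)\|^2\le\tfrac12\|c(p)\|\|c(q)\|.$$
The inequality follows. So does the continuity, using bilinearity and (3). The inequality applied to $\Delta q$ shows that $q\mapsto\partial\Delta q$ is continuous for $\|\cdot\|_4$. Thus (7) gives (10) for polynomial $y,z$.

Given $y\in\mathcal B$, take uniformly bounded polynomials $y_l\to y$ in the graph norm of $\partial$. By (10), $A_p^*y_l$ is Cauchy in $L^2$. It also converges to $A_p^*y$ in $L^1$. We can therefore pass to the limit in both identities. ∎

*Proof of Theorem 1.* Assume $\lambda=1$. By Lemmas 2 and 4, the forms $u=F\,\partial F$ and $v=\partial F\,F=u^\dagger$ are in $\mathcal H$, and $c(F)=u-v$. The number $\theta=\langle u,v\rangle$ is real, because left and right multiplication by a self-adjoint polynomial are commuting symmetric operators.

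Passing to the limit in $\tau(p^3\Delta p)=\langle\partial p,\partial(p^3)\rangle$ gives $\tau(F^4)=\|u\|^2+\|v\|^2+\theta$. Hence $\|c\|^2=\tau(F^4)-3\theta$.

By (8), $\|\Gamma(F)\|_2^2=\langle\eta,v\rangle=-\langle\eta,u\rangle$. By (9),
$$2\|\Gamma(F)\|_2^2=-\langle\eta,c\rangle=\|\eta\|^2+2\|\alpha\|^2=\|c\|^2-\|\omega\|^2-2\|\alpha\|^2.$$
Since $\tau(\Gamma(F))=1$, this is the claim. ∎

## 4. Semicircular approximation for eigenfunctions

Write $G_F(\zeta)=\tau((\zeta-F)^{-1})$. In this section and in Section 6, $C$ denotes universal constants.

**Theorem 2.** *Let $X$ be a free Gibbs tuple and $F\in L^4$ a normalized eigenfunction with eigenvalue $\lambda$. Assume $H\ge-\lambda$. Then, for $\nu=\operatorname{Im}\zeta\in(0,1]$,*
$$|G_F(\zeta)-G_S(\zeta)|\le C\nu^{-6}\,\mathfrak d(F).$$

We have no uniform bound on the operator norm of $F$ or of $\Gamma(F)$. We therefore begin with a truncation. Put $b(p)=2\|\partial^2p\|+2\|\alpha(p)\|$.

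**Lemma 5.** *Let $p,p'\in\mathcal S$ satisfy $\|\Gamma(p)-1\|_2\le d$ and $\|\Gamma(p')-1\|_2\le d$. For each $y\in\mathcal M$ there is $\Phi\in\mathcal B$ with*
$$\|\Phi\|_\infty\le\|y\|_\infty,\qquad\|\partial\Phi\|\le(b(p)+b(p'))\|y\|_\infty,\qquad\|\langle\partial p,y\,\partial p'\rangle_{\mathcal M}-\Phi\|_2\le2d\|y\|_\infty.$$

*Proof.* By taking weak limits, it suffices to treat polynomials $p,p'$. Write $\Gamma=\Gamma(p)$, $\gamma=2(1+\Gamma)^{-1}$ and $w=\partial p\,\gamma$. Then $\|w\|_\infty\le1$, and
$$\partial_Rw=\partial^2p\,\gamma-\tfrac12w\,\partial\Gamma\,\gamma$$
has norm at most $b(p)$. Define $w'$ from $p'$ in the same way, and put $\Phi=\langle w,yw'\rangle_{\mathcal M}$. The first two bounds follow from Hölder's inequality and (4).

The remainder $w_0=\partial p-w$ satisfies
$$\langle w_0,w_0\rangle_{\mathcal M}=\frac{\Gamma(\Gamma-1)^2}{(\Gamma+1)^2}\le\min\Big(\tfrac14(\Gamma-1)^2,\,|\Gamma-1|\Big).$$
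So $\|w_0\|_2\le d/2$ and $\|w_0\|_4^2\le d$, and likewise for $w_0'$. Expanding the inner product gives the third bound. ∎

*Proof of Theorem 2.* Assume $\lambda=1$. We may also assume $\mathfrak d=\mathfrak d(F)\le1$, since the left side is at most $2/\nu$. Write $A=A_F$, so that $A+A^*=F$ and $A1=0$.

For $y,z\in\mathcal B$ put $E(z,y)=\langle A^*z,A^*y\rangle-\langle z,y\rangle$. By (10) and Theorem 1,
$$|E(z,y)|\le\mathfrak d\,\|z\|_\infty\big(\|y\|_\infty+\|\partial y\|\big).\tag{11}$$

Let $s=G_S(\zeta)$, so that $s+1/s=\zeta$ and $|s|<1$. From $\nu\le|s|^{-1}-|s|$ we get $1-|s|\ge\nu/3$. Fix $y=(\zeta-F)^{-1}$, for which $\|y\|_\infty\le\nu^{-1}$ and $\|\partial y\|\le\nu^{-2}$. Put
$$f=Ay-sy=\big(\langle\partial F,y\,\partial F\rangle_{\mathcal M}-s\big)y.$$
Since $Fy=\zeta y-1$,
$$A^*y=y/s-1-f.\tag{12}$$
Pairing (12) with $A^*z$ gives
$$\langle z,f\rangle=s\langle A^*z,f\rangle+sE(z,y)\qquad(z\in\mathcal B).\tag{13}$$

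We first bound $f$. By (3) and $H\ge-1$ we have $\|\partial^2F\|\le1$, so $b(F)\le4$. Take $\Phi$ from Lemma 5 with $p=p'=F$, and set $z=(\Phi-s)y$. Then
$$\|z\|_\infty\le2\nu^{-2},\qquad\|\partial z\|\le10\nu^{-3},\qquad\|z-f\|_2\le2\mathfrak d\nu^{-2}.$$
With (11), it follows that
$$|\langle z,f\rangle|\ge\|f\|_2^2-C\mathfrak d\nu^{-4},\qquad\|A^*z\|_2^2\le\|f\|_2^2+C\mathfrak d\nu^{-5},\qquad|E(z,y)|\le C\mathfrak d\nu^{-4}.$$
Insert these bounds in (13), using $2|\langle A^*z,f\rangle|\le\|A^*z\|_2^2+\|f\|_2^2$. We obtain $(1-|s|)\|f\|_2^2\le C\mathfrak d\nu^{-5}$, and hence
$$\|f\|_2^2\le C\mathfrak d\nu^{-6}.$$
The same bound holds for the vector $f'$ associated with $\bar\zeta$.

Now take $z=y^*$ in (13), and use (12) at $\bar\zeta$. The terms $\langle y^*,f\rangle$ cancel, leaving
$$\tau(f)=E(y^*,y)-\langle f',f\rangle.$$
Thus $|\tau(f)|\le C\mathfrak d\nu^{-6}$. Since $\tau(A^*y)=0$, the trace of (12) reads $G_F(\zeta)-s=s\,\tau(f)$. ∎

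## 5. Curvature and the cross term

Define the bounded bimodule map $K(ae_ib)=a\,\partial(\Delta\xi_i)\,b$. It is right multiplication by $\mathcal J(\Delta\xi)$, and it commutes with $\dagger$.

**Definition 3.** A free Gibbs tuple is *positively curved* if $k_-^2\le K\le k_+^2$ for some $0<k_-\le k_+$. Its *pinching constant* is
$$\varepsilon=k_+\big(k_+^2/k_-^2-1\big).$$

For a classical Langevin generator, the analogue of $\Delta\xi$ is the gradient of $\frac12|\nabla V|^2-\operatorname{div}\nabla V$. So $K$ corresponds to the Hessian of the associated Schrödinger potential. For a standard semicircular system, $K=1$ and $\varepsilon=0$. The ratio $\varepsilon/\lambda$ is invariant under rescaling of $X$.

**Theorem 3.** *Let $X$ be positively curved, and let $F,F'\in L^4$ be normalized eigenfunctions. Then*
$$|\langle F'\partial F',\partial F\,F\rangle|\le\frac{3\varepsilon}{\sqrt2}\,\|F'^2-1\|_2\,\|F^2-1\|_2.$$
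*In particular $3|\theta(F)|\le7\varepsilon\lambda^{-1}(\tau(F^4)-1)$.*

The proof rests on the following two identities, which hold for every free Gibbs tuple.

**Lemma 6.** *For $p,q\in\mathbb P$,*
$$(Z+R)(\partial p\,q)=\partial(\Delta p)\,q-\partial p\,\Delta q.\tag{14}$$
*On $\mathbb P_1$ we have the Riccati identity*
$$[Z,R]+R^2=K.\tag{15}$$

*Proof.* Formula (5) and its image under $\dagger$ give $2\partial^*(\partial b\,q)=\Delta(bq)+\Delta b\,q-b\,\Delta q$. Apply this to the right leg of $\partial p$. By coassociativity,
$$2T(\partial p\,q)=\Delta_R(\partial p\,q)+(\Delta_R\partial p)q-\partial p\,\Delta q.$$
Together with (3), this proves (14).

Let $K'=[Z,R]+R^2$. Since $Ze_i=0$ and $Re_i=\partial\xi_i$, formula (3) gives $K'e_i=\partial\Delta\xi_i$. So it suffices to show that $K'$ is a bimodule map. Conjugation by $\dagger$ sends $Z$ to $-Z$ and $R$ to $R^*$, hence $K'$ to $K'^*$. It is therefore enough to show that $K'$ commutes with right multiplications.

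Fix $j$, and let $\rho$ be right multiplication by $X_j$. For $w=ae_ib$ put
$$\pi w=\delta_{ij}\tau(b)\,a,\qquad Bw=ae_i\,\pi(\partial b),\qquad Qw=w\xi_j-2Bw,\qquad h=\pi(\partial\xi_i\,b).$$
Since $\tau\circ\partial^*=0$, the definitions give
$$\pi T=0,\qquad\pi T^*=\partial^*B,\qquad\pi Z=\Delta\pi,\qquad\pi Hw=ah.$$
By (1), $[Z,\rho]=-Q$. By (5), for $z\in\mathbb P$,
$$T(wz)-(Tw)z=-\partial a\cdot(\tau\otimes\mathrm{id})\big((b\otimes1)\partial_iz\big).$$
For $z=X_j$ this gives $[R,\rho]=-2\partial\pi$. For $z=\xi_j$ the right side is $-\partial a\,h$, because $\partial_i\xi_j$ is the flip of $\partial_j\xi_i$.

Next, (2) gives $\pi\partial\partial^*=\partial^*B+\pi H$, whence $[T,B]w=-\partial a\,h$. The Leibniz rule and coassociativity give $[H,B]w=-a\,\partial h$. Adding these contributions,
$$[R,Q]w=-2\,\partial a\,h+4\,\partial a\,h+2a\,\partial h=2\partial(ah)=2\partial\pi Rw.$$
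Therefore
$$[K',\rho]=\big([R,Q]-2\partial\pi R\big)+2\big(\partial\pi Z-(Z+R)\partial\pi\big)=0.\qquad∎$$

By (2),
$$R+R^*=2\partial\partial^*.\tag{16}$$
So $R$ and $R^*$ are accretive, and we use the same letters for their closures. Their domains lie in $\operatorname{dom}\partial^*$, and (16) holds as an identity of sesquilinear forms on each of them.

**Lemma 7.** *For $a>0$, the resolvent $Y_a=(R+a)^{-1}$ exists on $\mathcal H$. It satisfies $\|Y_a\|\le1/a$ and $Y_a^*=(R^*+a)^{-1}$. If $F,F'\in L^4$ are normalized eigenfunctions, $v=\partial F\,F$ and $u'=F'\partial F'$, then*
$$\langle u',v\rangle=\langle Y_a^*u',(a^2-K)Y_av\rangle.\tag{17}$$

*Proof.* Consider the Hilbert norm on $\mathbb P_1$ given by
$$N(w)^2=\|w\|^2+\|Rw\|^2+\|R^2w\|^2+\epsilon^2\|Zw\|^2.$$
Accretivity and (15) give $\operatorname{Re}\langle w,Rw\rangle_N\ge-\epsilon(1+\|K\|)N(w)^2$. Differentiating $N(w_t)^2$, we see that Lemma 1 applies with $b=\epsilon(1+\|K\|)$. For small $\epsilon$ we conclude that $(R+a)\mathbb P_1$ is $N$-dense in $\mathbb P_1$. Applying $\dagger$ gives the corresponding statement for $R^*$. The claims about $Y_a$ follow.

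By (15),
$$(R+a)(Z-R)-(Z+R)(R+a)=a^2-K-(R+a)^2.$$
Hence, for $\phi\in(R^*+a)\mathbb P_1$ and $\psi\in(R+a)\mathbb P_1$,
$$\langle(Z-R^*)\phi,Y_a\psi\rangle-\langle Y_a^*\phi,(Z+R)\psi\rangle=\langle Y_a^*\phi,(a^2-K)Y_a\psi\rangle-\langle\phi,\psi\rangle.$$
By the density just proved, this holds for all $\phi,\psi\in\mathbb P_1$.

Take $\psi=\partial p_l\,p_l$ with $p_l\to F$ in $\mathcal S$. Then $\psi\to v$, and $(Z+R)\psi\to0$ by (14) and Lemma 4. Likewise $\phi=p_l'\,\partial p_l'\to u'$, with $(Z-R^*)\phi\to0$. The limit is (17). ∎

When $K$ is scalar, (17) already shows that the cross term vanishes. In general we have to bound $Y_av$ independently of $\lambda$, although $\|v\|^2\ge\lambda/3$.

*Proof of Theorem 3.* Put $u=F\,\partial F$, $v=\partial F\,F$, $W=F^2-1$ and $\sigma=\|W\|_2$. Then $u+v=\partial W$. For $s>0$ let $y_s=Y_sv$ and $x_s=Y_s^*u=y_s^\dagger$. Write $\|w\|_K^2=\langle w,Kw\rangle$. The vectors $x_s$ and $y_s$ have the same norm and the same $K$-norm.

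Fix $a=\sqrt2\,k_+$ and set
$$z=x_a+y_a,\qquad r=\partial^*y_a-W/2,\qquad d^2=\|z\|^2+\|r\|_2^2/a.$$

*Step 1: an energy inequality.* By (16), $\operatorname{Re}\langle v,y_a\rangle=a\|y_a\|^2+\|\partial^*y_a\|_2^2$. Also $\langle u+v,y_a\rangle=\langle W,\partial^*y_a\rangle$. Hence
$$a\|y_a\|^2+\|r\|_2^2=\sigma^2/4-\operatorname{Re}\langle u,y_a\rangle.\tag{18}$$
Since $Y_a=\int_a^\infty Y_s^2\,ds$, formula (17) gives
$$\langle u,y_a\rangle=\frac{\langle u,v\rangle}a+\int_a^\infty\langle x_s,Ky_s\rangle\frac{ds}{s^2}.$$
Multiply (18) by $a$, and add the real part of the identity $a^2\langle x_a,y_a\rangle=\langle u,v\rangle+\langle x_a,Ky_a\rangle$. The term $\langle u,v\rangle$ cancels:
$$\frac{a^2}2\|z\|^2+a\|r\|_2^2-\operatorname{Re}\langle x_a,Ky_a\rangle=\frac{a\sigma^2}4-a\int_a^\infty\operatorname{Re}\langle x_s,Ky_s\rangle\frac{ds}{s^2}.$$
Now $-\operatorname{Re}\langle x_a,Ky_a\rangle=\|y_a\|_K^2-\frac12\|z\|_K^2$. Our choice of $a$ therefore yields
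$$\frac{k_+^2}2d^2+\|y_a\|_K^2\le\frac{a\sigma^2}4+a\int_a^\infty\|y_s\|_K^2\frac{ds}{s^2}.\tag{19}$$

*Step 2: decay of $y_s$.* Let $\phi\in\mathcal H$ and $\chi=Y_a^*\phi$. Pair the identity $(R^*+a)x_a+(R+a)y_a=\partial W$ with $\chi$. Using (16) and $\partial^*x_a-W/2=r^*$, we get
$$2\langle\phi,RY_ay_a\rangle=\langle(R^*-a)\chi,z\rangle-2\langle\partial^*\chi,r^*\rangle.$$
Moreover $\|\phi\|^2=\|(R^*-a)\chi\|^2+4a\|\partial^*\chi\|_2^2$. By Cauchy–Schwarz, $\|RY_ay_a\|\le d/2$.

For $s\ge a$ the operator $(R+a)Y_s$ is a contraction, and
$$y_s=\frac asy_a+\Big(1-\frac as\Big)(R+a)Y_s\,RY_ay_a.$$
Consequently
$$\|y_s\|_K^2\le\frac{2a^2}{s^2}\|y_a\|_K^2+\frac{k_+^2}2d^2.$$

*Step 3: conclusion.* By Step 2, the last term of (19) is at most $\frac23\|y_a\|_K^2+\frac12k_+^2d^2$. So $\|y_a\|_K^2\le\frac34a\sigma^2$.

Let $k^2=(k_+^2+k_-^2)/2$. Since $y_k=(1+(a-k)Y_k)y_a$ and $a/k\le2$,
$$\|y_k\|^2\le4\|y_a\|^2\le\frac{3\sqrt2\,k_+}{k_-^2}\,\sigma^2.$$
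The same estimate holds for $F'$. Apply (17) with $k$ in place of $a$, and use $\|k^2-K\|\le(k_+^2-k_-^2)/2$. ∎

To apply Theorem 2 we still need a lower bound on $H$.

**Lemma 8.** *If $X$ is positively curved, then $H\ge k_-$.*

*Proof.* Let $h=\mathcal J\xi\in M_n(\mathcal M\bar\otimes\mathcal M^{op})$, and let $\operatorname{tr}$ be the trace of this algebra. Let $\mathcal L=\Delta_L+\Delta_R$ act entrywise, with Dirichlet form $\mathcal E$. The rows of $h$ are the forms $\partial\xi_i$, so (3) gives $\mathcal J(\Delta\xi)=\mathcal Lh+h^2$.

The semigroup $e^{-t\mathcal L}$ is symmetric and Markov. Hence $\mathcal E(f_1(h),f_2(h))\ge0$ for nondecreasing Lipschitz functions $f_1,f_2$. By (2),
$$\langle w,(\mathcal L+H)w\rangle=\|\partial_Lw-\partial_Rw\|^2+\|\partial^*w\|_2^2\ge0,$$
and this positivity extends to the form domain. Applied to the rows of the negative part $h_-$, it gives $\mathcal E(h_-,h_-)\ge\operatorname{tr}h_-^3$. Thus
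$$k_-^2\operatorname{tr}h_-\le\mathcal E(h_-,h)+\operatorname{tr}h_-^3\le-\mathcal E(h_-,h_-)+\operatorname{tr}h_-^3\le0,$$
so $h\ge0$.

For $\varphi=(k_--h)_+$ we then have $\operatorname{tr}\big(\varphi\,(k_-^2-h^2)\big)\le\mathcal E(\varphi,h)\le0$. This forces $\varphi=0$. ∎

**Remark 1.** When $H\ge c>0$, the operator $\Delta$ has compact resolvent [10] and all its eigenvectors are bounded [11]. So for a positively curved tuple the eigenfunctions span $L^2$, the eigenvalues tend to infinity, and the assumption $F\in L^4$ is automatic. Our proofs do not use these facts.

## 6. The fourth moment theorem and multidimensional approximations

**Theorem 4.** *Let $X$ be a positively curved free Gibbs tuple with pinching constant $\varepsilon$. Every normalized eigenfunction $F$ with eigenvalue $\lambda$ satisfies*
$$\tau(F^4)\ge2-\frac{7\varepsilon}\lambda,\qquad|G_F(\zeta)-G_S(\zeta)|\le\frac C{(\operatorname{Im}\zeta)^6}\Big(|\tau(F^4)-2|+\frac\varepsilon\lambda\Big)^{1/2}$$
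*for $0<\operatorname{Im}\zeta\le1$, where $C$ is universal.*

*Let $F_l$ be normalized eigenfunctions of positively curved tuples of arbitrary sizes, with $\varepsilon_l/\lambda_l\to0$. Then the law of $F_l$ converges to the semicircular law in the Wasserstein distance $W_4$ if and only if $\tau(F_l^4)\to2$.*

*Proof.* Put $\kappa=\tau(F^4)-2$. If $\kappa>1$, both inequalities are trivial. Otherwise Theorems 1 and 3 give
$$0\le\mathfrak d(F)^2\le\kappa+7\varepsilon\lambda^{-1}(1+\kappa).$$
This implies the first inequality. With Lemma 8 and Theorem 2 it implies the second. Finally, convergence in $W_4$ is equivalent to weak convergence together with convergence of fourth moments. ∎

The multidimensional statement again involves only moments of order four.

**Theorem 5.** *Fix $m\ge1$ and $\Lambda\ge1$. For each $l$, let $F_{1,l},\dots,F_{m,l}$ be normalized eigenfunctions of a positively curved free Gibbs tuple, with eigenvalues in $[\lambda_l,\Lambda\lambda_l]$. Assume that*
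$$\varepsilon_l/\lambda_l\to0,\qquad\tau(F_{i,l}^2F_{j,l}^2)\to1+\delta_{ij}\quad\text{for all }i,j.$$
*Let $S_1,\dots,S_m$ be a standard free semicircular family. Then for all indices $i_1,\dots,i_r$ and all $\varphi_1,\dots,\varphi_r\in C_0(\mathbb R)$,*
$$\tau\big(\varphi_1(F_{i_1,l})\cdots\varphi_r(F_{i_r,l})\big)\to\tau\big(\varphi_1(S_{i_1})\cdots\varphi_r(S_{i_r})\big).$$

*Proof.* We drop the index $l$, and rescale so that the eigenvalue $\mu_i$ of $F_i$ is in $[1,\Lambda]$. Put $u_i=F_i\,\partial F_i$ and $v_i=u_i^\dagger$. Theorem 3 gives $\langle u_i,v_j\rangle\to0$, and hence $\mathfrak d(F_i)\to0$. By (8) and (9), $\alpha(F_i,F_j)\to0$ for all $i,j$.

For $i\ne j$, formulas (8) and (5) give
$$\|\Gamma(F_i,F_j)\|_2^2=\mu_i\langle\partial(F_i^2),v_j\rangle+o(1)=\mu_i\,\tau\big(F_i^2(\mu_jF_j^2-\Gamma(F_j))\big)+o(1)\to0.$$

Call a sequence $y=(y_l)$ *admissible* if $\|y_l\|_\infty+\|\partial y_l\|$ is bounded. Put $A_i=\mu_i^{-1}A_{F_i}$. By (10), admissible sequences satisfy
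$$\langle A_i^*z,A_j^*y\rangle-\delta_{ij}\langle z,y\rangle\to0.$$

Form the Hilbert ultraproduct of the $L^2$ spaces along any free ultrafilter. Let $\mathcal K$ be the closure of the admissible sequences in it. Let $\mathcal K_0\subset\mathcal K$ be the closed span of the words in resolvents of the $F_i$, including $1$. The $A_i^*$ define isometries from $\mathcal K$ into the ultraproduct, with orthogonal ranges. Let $\ell_i$ be their compressions to $\mathcal K$. Then $\ell_i^*1=0$.

Let $y$ be a resolvent word. Since $F_i$ is bounded in $L^4$, it is approximated in $L^2$, uniformly in $l$, by $F_i(1+\epsilon F_i^2)^{-1}$. Hence $F_iy\in\mathcal K_0$.

Next, $A_iy$ is a finite sum of terms $\mu_i^{-1}\langle\partial F_i,q\,\partial F_j\rangle_{\mathcal M}\,q'$ with resolvent words $q,q'$. Lemma 5, applied to $\mu_i^{-1/2}F_i$ and $\mu_j^{-1/2}F_j$, shows that these terms lie in $\mathcal K$. So $A_i^*y=F_iy-A_iy\in\mathcal K$.

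It follows that $\ell_i^*\ell_j=\delta_{ij}$ on $\mathcal K_0$. Moreover $s_i=\ell_i+\ell_i^*$ preserves $\mathcal K_0$ and acts on resolvent words as multiplication by $F_i$. For $y\in\mathcal K_0$ we therefore have
$$\ell_i^*s_jy=\delta_{ij}y+\ell_i^*\ell_j^*y,\qquad\langle1,s_jy\rangle=\langle1,\ell_j^*y\rangle.$$
By induction on the degree, these relations determine $\ell_i^*P(s)1$ and $\langle1,P(s)1\rangle$ for every polynomial $P$. They also hold on the full Fock space. So $(s_i)$ is a standard semicircular family in the vector state of $1$.

This proves the claim for resolvents, whose span is dense in $C_0(\mathbb R)$. ∎

## 7. Applications and counterexamples

We first check that positive curvature holds uniformly in large interacting systems.

**Proposition 1.** *For each $d$ there are $g_d,C_d>0$ with the following property. On any finite graph of maximal degree at most $d$, and for $0\le g\le g_d$, the potential*
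$$V=\frac12\sum_iX_i^2+g\sum_{i\sim j}(X_i-X_j)^4$$
*has a positively curved free Gibbs tuple with $\varepsilon\le C_dg$.*

*Proof.* The matrix model $e^{-N\operatorname{Tr}V}$ is uniformly log-concave, so its limit points are free Gibbs states for $V$ [12]. Its density with respect to independent GUE matrices is even and log-concave. By Hargé's inequality [14], such a density does not increase expectations of convex functions. Applying this to the traces of even powers gives $\|X_i\|_\infty\le2$.

By (1), $\Delta\xi_i=X_i+gP_i$. Here $P_i$ has degree at most $5$ and involves only vertices within distance $2$ of $i$. For $g\le1$ its coefficients are bounded in terms of $d$. The Schur test gives $\|K-1\|\le C_d'g$. The operator $K$ is self-adjoint, because the proof of Lemma 6 shows that $K^*=\dagger K\dagger=K$. The claim follows. ∎

A union of $N$ free copies of a positively curved tuple has the same constants $k_\pm$. The normalized sum of the $N$ copies of an eigenfunction $F$ has fourth moment $2+(\tau(F^4)-2)/N$. So sequences with $\lambda_l\to\infty$ and $\tau(F_l^4)\to2$ do occur at fixed nonzero coupling.

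The next example shows that the correction in the lower bound of Theorem 4 is needed, and that its linear dependence on $\varepsilon$ is optimal.

**Proposition 2.** *For small $g>0$ there is a positively curved one-variable free Gibbs state with $\varepsilon=O(g)$, and a normalized eigenfunction with $\lambda=1+O(g)$ and $\tau(F^4)=2-3g+O(g^2)$.*

*Proof.* Let $\mu_0$ be the semicircular law, $U_k$ its orthonormal polynomials and $\ell^*$ the backward shift on this basis. The law $\mu_g=(1+gU_2)\mu_0$ has conjugate variable $(1-g)U_1+gU_3$, so $K=1+O(g)$. Its Laplacian is
$$\Delta_gf=2\,\mathrm{p.v.}\!\int\frac{f(x)-f(y)}{(x-y)^2}\,d\mu_g(y)=(1+gU_2)\Delta_0f-2g(x\ell^*+\ell^{*2})f,$$
where $\Delta_0U_k=kU_k$.

This is a relatively bounded analytic perturbation of $\Delta_0$. So the simple eigenvalue $1$ persists, with eigenvector $f=U_1-\frac g2U_3+O(g^2)$ in the graph norm of $\Delta_0$. That norm dominates the $L^4$ norm, because $\|U_k\|_4^4=k+1$. Therefore
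$$\int f^2\,d\mu_g=1+g+O(g^2),\qquad\int f^4\,d\mu_g=2+g+O(g^2).$$
Normalizing $f$ gives the result. ∎

We now turn to Conjecture 1 of [9]. It concerns a real closable derivation $\delta$ into a multiple of the coarse correspondence, such that $\delta^*\bar\delta$ has pure point spectrum. When the spectrum is $\mathbb N$, an eigenfunction $F$ of order $k$ is *chaotic* if $F^2$ lies in the eigenspaces of order at most $2k$. It is *fully symmetric* if the components of $\delta F$ are fixed by $a\otimes b\mapsto a^*\otimes b^*$. The conjectured bound would force such a normalized $F$ to be semicircular whenever $\tau(F^4)=2$.

**Proposition 3.** *There is such a structure, with spectrum $\mathbb N$, and a chaotic, fully symmetric, normalized eigenfunction $F$ of order $1$ such that $\tau(F^4)=2$ and $F$ is not semicircular.*

*Proof.* For $|q|<1$, let $\mu_q$ be the $q$-Gaussian law and $N$ its number operator. The kernel $M_q$ of $q^N$ is continuous, symmetric and nonnegative [3]. For polynomials $f$,
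$$\iint\Big|\frac{f(x)-f(y)}{x-y}\Big|^2M_q(x,y)\,d\mu_q(x)\,d\mu_q(y)=\langle f,Nf\rangle.\tag{20}$$
Indeed, let $(Y,Y')$ be a standard $q$-Gaussian pair. Both sides equal the squared $L^2$ norm of the derivative of $f(Y\cos t+Y'\sin t)$ at $t=0$. For the left side one uses $\tau(a(Y)Y'b(Y)Y')=\tau(a\,q^Nb)$.

Fix $0<r<1$, and let $Y_+,Y_-$ be free with laws $\mu_r,\mu_{-r}$. Define $\delta=(\delta_+,\delta_-)$ on the polynomials in $Y_\pm$ by
$$\delta_\pm Y_\pm=\sqrt{M_{\pm r}}\,(Y_\pm\otimes1,\,1\otimes Y_\pm),\qquad\delta_\pm Y_\mp=0.$$
This derivation is real, because the kernels are real and symmetric.

The alternating products $w$ of nonconstant orthogonal polynomials in $Y_+$ and $Y_-$, together with $1$, form an orthogonal basis. Freeness and (20) give $\langle\delta w,\delta w'\rangle=\deg(w)\langle w,w'\rangle$. So $\delta$ is closable, and $\delta^*\bar\delta$ has spectrum $\mathbb N$. Its eigenspaces of order at most $k$ span the polynomials of degree at most $k$.

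Thus $F=(Y_++Y_-)/\sqrt2$ is a chaotic, fully symmetric, normalized eigenfunction of order $1$. The free cumulants of $\mu_q$ are $\kappa_4=q$ and $\kappa_6=3q^2+q^3$. Hence $\kappa_4(F)=0$, whereas $\kappa_6(F)=3r^2/4\ne0$. ∎

**Remark 2.** In this example $F^2-1$ has eigenvalue $2$. So the cross term, which equals $\|\delta(F^2)\|^2-\tau(F^4)$, vanishes too. Theorem 2 therefore fails for general derivations into the coarse correspondence. Its proof uses coassociativity in an essential way.

## 8. Open problems

1. Does Theorem 4 hold if positivity of $K$ is replaced by uniform convexity, $H\ge c>0$, together with a bound on $\|K\|$? Theorems 1 and 2 reduce this to a lower bound on $\theta(F)$.
2. Does $\mathfrak d(F)$ control the quadratic Wasserstein distance, or the free Stein discrepancy, with a universal constant? Our estimate loses powers of $\operatorname{Im}\zeta$ and does not give this.
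3. For orthonormal eigenfunctions, can the assumptions on mixed fourth moments in Theorem 5 be dropped, as they can on the Wigner space [19]?

## References

[1] E. Azmoodeh, S. Campese, G. Poly, Fourth moment theorems for Markov diffusion generators, *J. Funct. Anal.* 266 (2014).

[2] S. Bourguin, S. Campese, Free quantitative fourth moment theorems on Wigner space, *Int. Math. Res. Not.* (2018).

[3] M. Bożejko, B. Kümmerer, R. Speicher, $q$-Gaussian processes: non-commutative and classical aspects, *Comm. Math. Phys.* 185 (1997).

[4] G. Cébron, A quantitative fourth moment theorem in free probability theory, *Adv. Math.* 380 (2021).

[5] Z. Chen, X.-D. Li, Fourth-moment theorems for sums of multiple Wigner integrals, arXiv:2611.11415.

[6] F. Cipriani, J.-L. Sauvageot, Derivations as square roots of Dirichlet forms, *J. Funct. Anal.* 201 (2003).

[7] Y. Dabrowski, A note about proving non-$\Gamma$ under a finite non-microstates free Fisher information assumption, *J. Funct. Anal.* 258 (2010).

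[8] Y. Dabrowski, A free stochastic partial differential equation, *Ann. Inst. H. Poincaré Probab. Statist.* 50 (2014).

[9] C.-P. Diez, Free Malliavin-Stein-Dirichlet method: multidimensional semicircular approximations and chaos of a quantum Markov operator, arXiv:2211.07595.

[10] C.-P. Diez, Convexity, the spectrum of free Laplacians and geometric consequences: a free KLS bound, arXiv:2610.22109.

[11] C.-P. Diez, M. Wirth, Geometric Ricci condition for free difference quotients, arXiv:2612.40824.

[12] A. Guionnet, É. Maurel-Segala, Combinatorial aspects of matrix models, *ALEA* 1 (2006).

[13] M. B. Halpern, C. Schwartz, The algebras of large $N$ matrix mechanics, arXiv:hep-th/9809197.

[14] G. Hargé, A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces, *Probab. Theory Related Fields* 130 (2004).

[15] T. Kemp, A. Miyagawa, Double $q$-Wigner chaos and the fourth moment, arXiv:2511.20875.

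[16] T. Kemp, I. Nourdin, G. Peccati, R. Speicher, Wigner chaos and the fourth moment, *Ann. Probab.* 40 (2012).

[17] M. Ledoux, Chaos of a Markov operator and the fourth moment condition, *Ann. Probab.* 40 (2012).

[18] T. Mai, R. Speicher, M. Weber, Absence of algebraic relations and of zero divisors under the assumption of full non-microstates free entropy dimension, *Adv. Math.* 304 (2017).

[19] I. Nourdin, G. Peccati, R. Speicher, Multidimensional semicircular limits on the free Wigner chaos, arXiv:1107.5135.

[20] D. Nualart, G. Peccati, Central limit theorems for sequences of multiple stochastic integrals, *Ann. Probab.* 33 (2005).

[21] D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory V, *Invent. Math.* 132 (1998).
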